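# Continuous Markov families of stochastically increasing copulas: a classification of Lévy–Khintchine type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The copulas $C_{s,t}$ of a real-valued Markov process solve the Chapman–Kolmogorov equation for the Markov product. We determine all solutions that are stochastically increasing in the first component, depend continuously on time and satisfy $C_{t,t}=C^+$. These are the dependence structures of the stochastically monotone Markov processes that are continuous in probability and have continuous marginal distributions. We show that the solutions correspond bijectively to an explicit set of pairs, each consisting of a family of discounted regression functions and a jump measure. Neither time homogeneity, smoothness nor monotonicity in the second component is assumed. As an application, we obtain a necessary and sufficient condition for Markov products of stochastically increasing copulas to converge to such a solution.

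## 1. Introduction

A Markov process $(X_t)_{t\ge0}$ on the real line is *stochastically monotone* if a higher present state makes higher future states more likely, that is,
$$\mathbb P(X_t\le y\mid X_s=x_2)\le \mathbb P(X_t\le y\mid X_s=x_1)\qquad (s\le t,\ x_1\le x_2).$$
One-dimensional diffusions and Lévy processes have this property. So do many models in queueing and economics; see Keilson and Kester (1977) and Kamihigashi and Stachurski (2026).

If the marginal distributions are continuous, the dependence structure of the process is given by the copulas $C_{s,t}$ of the pairs $(X_s,X_t)$. Darsow et al. (1992) showed that the Chapman–Kolmogorov equation becomes
$$C_{t_1,t_2}*C_{t_2,t_3}=C_{t_1,t_3}\qquad(t_1\le t_2\le t_3),\tag{1.1}$$
where $*$ is the Markov product. They proposed to construct processes by solving (1.1) and choosing the marginals afterwards. The familiar parametric families offer few solutions, as Lagerås (2010) illustrates. Siburg and Strothmann (2021) studied the semigroup of stochastically increasing copulas. They proved that its idempotents, which are the constant solutions of (1.1) in this class, are the ordinal sums of the independence copula.

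For time-homogeneous diffusions, Feller (1957) gave a description that needs no smoothness. In the presence of jumps, work on monotone processes usually starts from a given generator. Wang (2013) and Kraaij and Schauer (2018) derive criteria for monotonicity, and Kolokoltsov (2011) constructs monotone processes from twice differentiable coefficients.

We classify the stochastically increasing solutions of (1.1) that are continuous in $(s,t)$ and equal the upper Fréchet–Hoeffding bound $C^+$ for $s=t$. To such a solution, with associated process $(U_t)$ having uniform marginals, we attach two characteristics. The first is the derivative $\rho_s$ of the discounted regression function
$$r_s(x)=\int_s^\infty e^{-t}\,\mathbb E(U_t\mid U_s=x)\,dt .\tag{1.2}$$
The second is a measure $J$ recording the rates at which the process jumps from one state across another.

Theorem 3.4 states that $(\rho,J)$ determines the solution, and it identifies exactly which pairs occur. Apart from continuity, full support and monotonicity of the rates, the only constraint is one integral inequality. Its slack plays the role of the Gaussian part in the Lévy–Khintchine formula. Theorem 7.1 shows that Markov products converge to such a solution if and only if their characteristics converge to its characteristics. Corollaries 7.2 and 7.3 treat the time-homogeneous case and give the counterpart of Lévy's integrability condition. Marginals with atoms and fixed times of discontinuity are not covered.

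The proofs use the duality of Siegmund (1976), which turns the process into a Markov martingale. On that side, the closest earlier results are the existence theorem of Kellerer (1972) and the theorem of Lowther (2008a,b). The latter states that weakly continuous marginals increasing in convex order belong to exactly one martingale that is an almost-continuous diffusion. The case $J=0$ of Theorem 3.4 is a version of Lowther's theorem. The new content is existence and uniqueness with arbitrary monotone jumps, which may have infinite variation and merely measurable dependence on time. Boubel and Juillet (2022) earlier used the analogy between increasing kernels and Kellerer's kernels to construct the Markov-quantile process.

Some further ideas have precedents. Our inequality is an integrated form of the equation of Dupire (1994), extended to jumps by, among others, Bentata and Cont (2015). Encoding a singular coefficient by one solution of a model problem follows Dal Maso and Garroni (1994). Our uniqueness proof is a probabilistic form of the energy method for Fokker–Planck equations; compare Pierre's theorem in Hirsch et al. (2011, Chapter 6).

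Section 2 fixes notation, and Section 3 states the classification. Sections 4, 5 and 6 prove necessity, uniqueness and existence, respectively. Section 7 contains the applications.

## 2. Notation and preliminaries

We write $\lambda$ for Lebesgue measure, $C^+(u,v)=\min(u,v)$ and $\Pi(u,v)=uv$. The Markov product is
$$(D*C)(u,v)=\int_0^1\partial_2D(u,x)\,\partial_1C(x,v)\,dx .$$
Let $\mathcal C^{SI}$ be the set of copulas that are stochastically increasing, i.e. concave, in the first component. It is compact under uniform convergence and closed under $*$. Moreover, $D*C\le C$ for all $C\in\mathcal C^{SI}$ and all copulas $D$ (Siburg and Strothmann, 2021, Remark 3.7, Corollary 4.1 and Theorem 4.2).

**Definition 2.1.** An *evolution* is a family $(C_{s,t})_{0\le s\le t<\infty}$ in $\mathcal C^{SI}$ that satisfies (1.1), is continuous in $(s,t)$, and has $C_{t,t}=C^+$ for all $t$.

A stochastically monotone Markov process that is continuous in probability and has continuous marginals yields an evolution. Conversely, an evolution determines the finite-dimensional distributions of such a process $(U_t)$ with uniform marginals.

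For a function $\Gamma$ of two variables and measures $\eta,\eta'$, put
$$\Gamma\eta(u)=\int\Gamma(u,v)\,\eta(dv),\qquad \Gamma(\eta,\eta')=\int\Gamma\eta'\,d\eta .$$
Throughout,
$$G=C^+-\Pi,\qquad q(u)=G\lambda(u)=\tfrac12u(1-u).$$
For a finite signed measure $\eta$ on $[0,1]$,
$$G(\eta,\eta)=\int_0^1\Big(\int(\mathbf 1_{x\le v}-v)\,\eta(dv)\Big)^2dx\ge0,\tag{2.1}$$
with equality only if $\eta$ vanishes on $(0,1)$.

A Markov kernel $K$ on $[0,1]$ is a *monotone martingale kernel* if $K(v,\cdot)$ has mean $v$ and increases stochastically with $v$. Siegmund's duality takes the following form for copulas.

**Lemma 2.2.** *The formula $C(u,v)=\int\min(u,z)\,K_C(v,dz)$ defines a bijection between $\mathcal C^{SI}$ and the monotone martingale kernels. For copulas in $\mathcal C^{SI}$:*

1. *$K_{D*C}=K_CK_D$.*
2. *$C_n\to C$ if and only if $K_{C_n}f\to K_Cf$ uniformly for every continuous $f$. In particular, $*$ is jointly continuous on $\mathcal C^{SI}$.*
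3. *If $(U,V)$ has distribution function $C$, then $\mathbb E(V\mid U=x)=(\lambda K_C)([0,x])$ for almost all $x$.*

*Proof.* Put $K_C(v,(x,1])=\partial_1^+C(x,v)$ for $0\le x<1$. Concavity says that this is a survival function. The condition $C(1,v)=v$ gives the mean, and $2$-increasingness is monotonicity in $v$. These steps can be reversed.

Fubini's theorem gives $(D*C)(u,v)=\int D(u,z)K_C(v,dz)$, which proves (1). Assertion (2) holds because the constants and the functions $\min(u,\cdot)$ span a dense subspace of $C[0,1]$. Finally, $\mathbb E(V\mid U=x)=\int_0^1(1-\partial_1C(x,v))\,dv$. ∎

We use standard facts on Feller processes, compensators and the Skorokhod topology from Kallenberg (2002) and Jacod and Shiryaev (2003). We also need the symmetric Meyer–Tanaka formula (Protter, 2005, Section IV.7). For a bounded càdlàg martingale $D$, and with $\operatorname{sgn}0=0$, it reads
$$d|D|=\operatorname{sgn}(D_-)\,dD+2\,d\Lambda .\tag{2.2}$$
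Here $\Lambda$ is adapted and increasing. Its continuous part grows only on $\{D_-=D=0\}$, and its jumps are
$$\Delta\Lambda=h(D_-,D),\qquad h(x,y)=\tfrac12(|y|-y\operatorname{sgn}x).$$

Lastly, for a $[0,1]$-valued martingale, Burkholder's inequality bounds the second moment of the sum of squared increments along any partition by an absolute constant. The same holds for the sum of squared jumps. We call this the *square bound*.

## 3. Characteristics of stochastically increasing evolutions

We first describe the possible jump rates. The number $k(x,v)$ below is the rate of jumps from $x$ across $v$.

**Definition 3.1.** A *jump function* is a Borel function $k:\{(x,v)\in(0,1)^2:x\ne v\}\to[0,\infty]$ that increases when either argument moves towards the other:
$$k(x,v)\le k(x',v')\quad\text{if } x\le x'<v'\le v\ \text{ or }\ v\le v'<x'\le x .$$
Its *kernel* is
$$\Gamma(u,v)=\begin{cases}\int_0^uk(x,v)\,dx,&u<v,\\[2pt] \frac12\int_0^1k(x,v)\,dx,&u=v,\\[2pt] \int_u^1k(x,v)\,dx,&u>v.\end{cases}$$

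Monotonicity of the jumps makes this kernel positive semidefinite.

**Lemma 3.2.** *If $\eta$ is a finite signed measure on $(0,1)$ with $\Gamma(|\eta|,|\eta|)<\infty$, then $\Gamma(\eta,\eta)\ge0$.*

*Proof.* By Definition 3.1,
$$\Gamma(v,v')+\Gamma(v',v)=\int_0^1\big(\mathbf 1_{x<v\wedge v'}+\mathbf 1_{x>v\vee v'}\big)\min\big(k(x,v),k(x,v')\big)\,dx .$$
Hence
$$2\Gamma(\eta,\eta)=\int_0^1\!\!\int_0^\infty\Big(\eta\{v>x:k(x,v)>y\}^2+\eta\{v<x:k(x,v)>y\}^2\Big)\,dy\,dx .\qquad∎$$

Now let an evolution be given. The function $r_s$ in (1.2) is increasing. Let $\rho_s$ be its distributional derivative, a measure on $(0,1)$. For a copula $D$, put $k_D=|\partial_1(C^+-D)|$. On
$$\Omega=[0,\infty)\times\{(x,v)\in(0,1)^2:x\ne v\}$$
define the vague limit
$$J(ds,dx,dv)=\lim_{n\to\infty}\sum_{j\ge1}\delta_{j/n}(ds)\;k_{C_{(j-1)/n,\,j/n}}(x,v)\,dx\;\rho_{j/n}(dv).\tag{3.1}$$
We call $(\rho,J)$ the *characteristics* of the evolution.

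**Definition 3.3.** A family $\rho=(\rho_s)_{s\ge0}$ of measures on $(0,1)$ and a measure $J$ on $\Omega$ form an *admissible pair* if the following conditions hold.

**(A1)** Each $\rho_s$ has mass at most $e^{-s}$ and charges every open subinterval of $(0,1)$. The function $s\mapsto G\rho_s(u)$ is continuous for every $u$.

**(A2)** $J(ds,dx,dv)=a(ds)\,k_s(x,v)\,dx\,\rho_s(dv)$ for a $\sigma$-finite atomless measure $a$ and a jointly Borel family of jump functions $k_s$.

**(A3)** With $\Gamma_s$ the kernel of $k_s$, for all $s\le t$ and $u\in(0,1)$,
$$G\rho_s(u)+\int_s^t\Gamma_b\rho_b(u)\,a(db)\le G\rho_t(u)+(e^{-s}-e^{-t})\,q(u).$$

The integral in (A3) depends only on $J$, and (A3) makes $J$ locally finite. By multiplying $k_s$ with a function of $s$, we may always take $a$ finite.

The main result is the following.

**Theorem 3.4.** *For every evolution the limit (3.1) exists. The map $(C_{s,t})\mapsto(\rho,J)$ is a bijection from the set of evolutions onto the set of admissible pairs.*

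The proof consists of Propositions 4.1, 5.3 and 6.2. We first illustrate the statement.

**Example 3.5.** Fix $c>0$. An evolution with the linear regression
$$\mathbb E(U_t\mid U_s=x)-\tfrac12=e^{-c(t-s)}\big(x-\tfrac12\big)\tag{3.2}$$
has $\rho_s=e^{-s}\lambda/(1+c)$. The converse follows by differentiating in $t$ the identity
$$r_s(x)=\int_s^te^{-b}\,\mathbb E(U_b\mid U_s=x)\,db+\mathbb E(r_t(U_t)\mid U_s=x).$$
For $a=\lambda$, condition (A3) holds as soon as $\Gamma_s\lambda\le cq$ for all $s$.

- The choice $k=0$ gives the Jacobi diffusion with generator $f\mapsto\frac c2(u(1-u)f')'$.
- The choice $k=c\,k_\Pi$ gives the Fréchet copulas $e^{-c(t-s)}C^++(1-e^{-c(t-s)})\Pi$.
- The choice $k=\frac c2\mathbf 1_{x>v}$ gives a process that moves upwards at speed $\frac c2(1-u)$ and jumps to $0$ at rate $c/2$.

More generally, let $0\le\alpha<2$ and take any Borel family of jump functions with
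$$k_s(x,v)\le\tfrac c4(2-\alpha)\,G(x,v)\,|x-v|^{-\alpha}.$$
For $x<u<v$ we have $G(x,v)\le 2q(u)$, and $\iint_{x<u<v}(v-x)^{-\alpha}\,dx\,dv\le(2-\alpha)^{-1}$. Thus $\Gamma_s\lambda\le cq$. Exactly one evolution therefore has these jump rates and satisfies (3.2).

## 4. The dual martingale

Lemma 2.2 reverses the order of products. In Sections 4–6 we therefore use the clock $\tau=e^{-s}\in(0,1]$ and put
$$K_{\sigma,\tau}=K_{C_{-\log\tau,\,-\log\sigma}},\qquad \mu_\tau=\rho_{-\log\tau},\qquad\mu_0=0 .$$
We transport $J,a,k,\Gamma$ to this clock without renaming them. Condition (A3) becomes
$$G\mu_\tau(u)+\int_\sigma^\tau\Gamma_b\mu_b(u)\,a(db)\le G\mu_\sigma(u)+(\tau-\sigma)q(u)\qquad(\sigma\le\tau).\tag{4.1}$$

The kernels $K_{\sigma,\tau}$ of an evolution form a Feller transition function. They are realized by laws $\mathbb P_{\sigma,v}$ of a càdlàg, strong Markov, quasi-left-continuous martingale. This martingale has no fixed jumps and is absorbed at $0$ and $1$.

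Let $B,V$ be independent and uniform on $(0,1)$. The *dual martingale* $Z$ equals $V$ up to its birth time $B$ and follows $\mathbb P_{B,V}$ afterwards. We use the usual augmentation of its filtration, with $B,V$ known at time $0$. Put
$$\bar\mu_\tau=\mathbb P(B\le\tau,\ Z_\tau\in\cdot\,)=\int_0^\tau\lambda K_{b,\tau}\,db .\tag{4.2}$$
By Lemma 2.2(3), $\bar\mu_\tau$ restricts to $\mu_\tau$ on $(0,1)$. It has mass $\tau$ and first moment $\tau/2$, so $\mu_\tau$ determines it.

Let $N$ be the expected jump measure,
$$\int F\,dN=\mathbb E\sum_{\tau:\,\Delta Z_\tau\ne0}F(\tau,Z_{\tau-},Z_\tau).$$
Suppose that $F(\tau,v,z)$ is continuous and vanishes when $|z-v|$ is smaller than some positive constant. Along partitions of an interval $[\sigma,\tau]\subset(0,1]$ with mesh tending to zero,
$$\sum_i\iint F(\tau_i,v,z)\,K_{\tau_i,\tau_{i+1}}(v,dz)\,\mu_{\tau_i}(dv)\longrightarrow\int_{(\sigma,\tau]\times[0,1]^2}F\,dN .\tag{4.3}$$
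Indeed, the corresponding sums converge along every càdlàg path, and the square bound makes them uniformly integrable.

**Proposition 4.1.** *For every evolution, the limit (3.1) exists and $(\rho,J)$ is admissible.*

*Proof.* For almost every $x$, the number $k_D(x,v)$ is the $K_D(v,dz)$-probability that $x$ lies strictly between $v$ and $z$. Thus (4.3) shows that $J$ exists and that, for continuous $\psi$ of compact support,
$$\int\psi\,dJ=\int F_\psi\,dN,\qquad F_\psi(\tau,v,z)=\int_{v\wedge z}^{v\vee z}\psi(\tau,x,v)\,dx .\tag{4.4}$$

Condition (A1) follows from (4.2). For the full support, note that $\lambda K_{b,\tau}\to\lambda$ weakly as $b\uparrow\tau$.

For (A2), let $a$ be the time marginal of $(z-v)^2N$. It is finite and atomless, and we disintegrate $N=a(d\tau)N_\tau(dv,dz)$. Let $f\ge0$ be continuous, decreasing and zero on $[x,1]$. Let $\alpha,\alpha'\ge0$ be continuous with compact supports in $(x,1)$, the support of $\alpha$ lying to the left of that of $\alpha'$. For every monotone kernel $K$ the function $Kf$ is decreasing, so
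$$\mu_\tau(\alpha)\int\alpha'\,Kf\,d\mu_\tau\le\mu_\tau(\alpha')\int\alpha\,Kf\,d\mu_\tau .$$
The functions $\mu_\tau(\alpha)$ and $\mu_\tau(\alpha')$ are continuous in $\tau$. Summing over partitions of an arbitrary time interval and using (4.3), we obtain, for $a$-almost every $\tau$,
$$\mu_\tau(\alpha)\,N_\tau(\alpha'\otimes f)\le\mu_\tau(\alpha')\,N_\tau(\alpha\otimes f).$$
Apply this to countably many test functions and take monotone limits. Outside one $a$-null set,
$$\mu_\tau(A)\,N_\tau\big(A'\times[0,x)\big)\le\mu_\tau(A')\,N_\tau\big(A\times[0,x)\big)\tag{4.5}$$
then holds for all $x$ and all Borel sets $A,A'\subset(x,1)$ with $A$ to the left of $A'$.

Since $\mu_\tau$ charges every interval, (4.5) implies that $N_\tau(\cdot\times[0,x))$ is absolutely continuous with respect to $\mu_\tau$ on $(x,1)$. Let $I_n(v)$ be the dyadic interval of length $2^{-n}$ containing $v$. By martingale convergence,
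$$k_\tau(x,v)=\limsup_{n\to\infty}\frac{N_\tau(I_n(v)\times[0,x))}{\mu_\tau(I_n(v))}\qquad(x<v)$$
is a density. It is Borel and increasing in $x$, and by (4.5) it is decreasing in $v$. Define $k_\tau(x,v)$ for $x>v$ in the same way from upward jumps, and put $k_\tau=0$ on the exceptional null set. Now (4.4) gives (A2).

From the definitions of $h$ and $\Gamma_\tau$ we also get, for every $u$,
$$\int_z h(v-u,z-u)\,N_\tau(dv,dz)=\Gamma_\tau(u,v)\,\mu_\tau(dv).\tag{4.6}$$
Finally, apply (2.2) to $D=Z-u$. Since
$$G(u,z)=\tfrac12(u+z)-\tfrac12|z-u|-uz,\tag{4.7}$$
the process $G(u,Z)+\Lambda$ is a martingale. Hence $G\mu_\tau(u)=\tau q(u)-\mathbb E\Lambda_\tau$. Dropping the continuous part of $\Lambda_\tau-\Lambda_\sigma$ and using (4.6) proves (4.1). ∎

The proof identifies the slack in (A3) as half the expected symmetric local time of $Z$ at $u$. The next result justifies calling $k$ a jump rate of the original process, since $(C^+-C_{s,t})(u,v)=\mathbb P(U_s\le u,\,U_t>v)$ for $u<v$.

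**Proposition 4.2.** *In the original clock, fix $s<t$ and $u\ne v$ in $(0,1)$. Suppose that $w\mapsto\int_s^t\Gamma_b(u,w)\,a(db)$ is continuous at $v$. Then, along partitions of $[s,t]$ with mesh tending to zero,*
$$\sum_i(C^+-C_{t_{i-1},t_i})(u,v)\longrightarrow\int_s^t\Gamma_b(u,v)\,a(db).$$

*Proof.* Let $u<v-\delta$ and $f(z)=(u-z)^+$. In the dual clock the summands are $K_{\tau_i,\tau_{i+1}}f(v)$. For a nonzero continuous $\alpha\ge0$ supported in $(v-\delta,v)$, each is at most
$$\mu_{\tau_i}(\alpha)^{-1}\int\alpha\,K_{\tau_i,\tau_{i+1}}f\,d\mu_{\tau_i}.$$
By (4.3) and (4.6), the upper limit of the sums is at most $\int_s^t\Gamma_b(u,v-\delta)\,a(db)$. Taking $\alpha$ supported in $(v,v+\delta)$ bounds the lower limit by the same integral at $v+\delta$. Let $\delta\downarrow0$. The case $u>v$ is symmetric. ∎

## 5. Uniqueness of the evolution with given characteristics

We give the dual martingale a weight $\xi=\varphi(B,V)$, where $\varphi$ is Borel with values in $[0,1]$, and study the measures
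$$\eta_\tau(A)=\mathbb E(\xi;\ B\le\tau,\ Z_\tau\in A).$$
The density of $\eta_\tau$ with respect to $\bar\mu_\tau$ will be integrated against a local time. An arbitrary version of this density is not sufficient, so we first construct a regular one. The construction is in the spirit of Chung and Walsh (1969).

Let $\mathcal G_\tau$ be generated by the variables $\mathbf 1_{B\le\sigma}$ and $Z_\sigma\mathbf 1_{B\le\sigma}$ with $\sigma\ge\tau$.

**Lemma 5.1.** *There are a càdlàg version $M$ of $\mathbb E(\xi\mid\mathcal G_\tau)$, $0<\tau<1$, and a Borel function $\theta$ with values in $[0,1]$ such that, almost surely,*
$$M_\tau=\theta(\tau,Z_\tau)\quad\text{for all }\tau\in[B,1).$$

*Proof.* The conditional expectations form a bounded reverse martingale. Their right limits along the rationals define a càdlàg process $M$. Right continuity of the paths gives $\mathcal G_\tau=\bigvee_{\sigma>\tau}\mathcal G_\sigma$, so $M$ is a version.

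For rational $\sigma$, choose a Borel density $\theta_\sigma=d\eta_\sigma/d\bar\mu_\sigma$ with values in $[0,1]$. The Markov property gives $M_\sigma=\theta_\sigma(Z_\sigma)$ almost surely on $\{B\le\sigma\}$. For a path $\omega$ put
$$H_\tau(\omega)=\limsup_{\sigma\downarrow\tau,\ \sigma\in\mathbb Q,\ \sigma>\tau}\theta_\sigma(\omega_\sigma),\qquad \theta(\tau,v)=\mathbb E_{\tau,v}H_\tau .$$
Almost surely, $M_\tau=H_\tau(Z)$ for all $\tau\in[B,1)$. On this interval $M$ is thus adapted to the right-continuous forward filtration $(\mathcal F_\tau)$, and hence optional.

The functional $H_\tau$ is jointly measurable and depends only on the path after $\tau$. For a stopping time $T$, the strong Markov property therefore gives, on $\{B\le T<1\}$,
$$M_T=\mathbb E(H_T(Z)\mid\mathcal F_T)=\theta(T,Z_T).$$
By the optional section theorem, two optional processes that agree at every stopping time are indistinguishable. ∎

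Next, let $Z,Z'$ be independent dual martingales of two evolutions with the same characteristics. The evolutions may coincide, and primes mark the objects belonging to $Z'$. In the joint filtration both processes remain quasi-left-continuous martingales. They have no common jumps and $ZZ'$ is a martingale, so $[Z,Z']=0$.

Put $\beta=B\vee B'$, and apply (2.2) to $D=Z-Z'$ from time $\beta$ on, with $\Lambda=0$ up to $\beta$. Define the finite *collision measure* $\kappa$ by
$$\int F\,d\kappa=\mathbb E\int F(\tau,Z_{\tau-},Z'_{\tau-})\,d\Lambda_\tau .$$
A related bilinear measure, defined analytically, appears in Lowther (2008a).

**Lemma 5.2.** *The measure $\kappa$ depends only on the characteristics. It is the sum of a positive measure carried by $\{v=v'\}$ and the measure*
$$\big(\Gamma_\tau(v,v')+\Gamma_\tau(v',v)\big)\,\mu_\tau(dv)\,\mu_\tau(dv')\,a(d\tau).\tag{5.1}$$
*Moreover, for $\tau<1$,*
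$$\mathbb E(\xi\xi'\Lambda_\tau)=\int_{b\le\tau}\theta(b,v)\,\theta'(b,v')\,\kappa(db,dv,dv').\tag{5.2}$$

*Proof.* The characteristics determine $\bar\mu$ and, by (4.4), also $N$. For fixed $b$, the law of $Z'_{b-}$ on $\{B'<b\}$ is $\bar\mu_b$, and likewise for $Z$. By independence and (4.6), the jumps of $\Lambda$ contribute exactly (5.1) to $\kappa$. The continuous part contributes a measure on $\{v=v'\}$. It remains to show that the $(\tau,v)$-marginal of $\kappa$ is determined.

Let $\chi\in C^2[0,1]$ and $R_\chi(v,z)=\chi(z)-\chi(v)-\chi'(v)(z-v)$. Define a finite measure $Q$ by $\int F\,dQ=\mathbb E\int F(b,Z_{b-})\,d[Z]^c_b$. Itô's formula gives
$$\tfrac12\int_{b\le\tau}\chi''(v)\,dQ=\int\chi\,d\bar\mu_\tau-\tau\int\chi\,d\lambda-\int_{b\le\tau}R_\chi\,dN .$$
Thus $Q$ is determined.

By the product rule and (2.2), the increment of $\chi(Z)|D|$ over $(\beta,\tau]$ is a martingale increment plus
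$$2\int\chi(Z_-)\,d\Lambda+\int\Big(\tfrac12\chi''(Z_-)|D_-|+\chi'(Z_-)\operatorname{sgn}D_-\Big)d[Z]^c+\sum\Big(|D_-|R_\chi(Z_-,Z)+\Delta\chi(Z)\,\Delta|D|\Big).$$
The sum runs over jumps of $Z$, and its terms are $O((\Delta Z)^2)$. Take expectations on $\{\beta\le\tau\}$. By independence, the second and third terms become integrals of explicit functions against $Q(db,dv)\bar\mu_b(dv')$ and $N(db,dv,dz)\bar\mu_b(dv')$. The terminal pair $(Z_\tau,Z'_\tau)$ has law $\bar\mu_\tau\otimes\bar\mu_\tau$ on this event, and the initial pair $(Z_\beta,Z'_\beta)$ has law
$$\int_0^\tau(\lambda\otimes\bar\mu_b+\bar\mu_b\otimes\lambda)\,db .$$
Hence $\int_{b\le\tau}\chi(v)\,d\kappa$ is determined for all $\tau$ and $\chi$.

To prove (5.2), take a partition $(\tau_i)$ of $[0,\tau]$. The variable $\mathbf 1_{\beta\le\tau_i}(\Lambda_{\tau_{i+1}}-\Lambda_{\tau_i})$ is measurable for the completion of $\mathcal G_{\tau_i}\vee\mathcal G'_{\tau_i}$. This follows from (2.2) by approximating $\operatorname{sgn}$ by continuous functions and the stochastic integrals by Riemann sums. Consequently,
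$$\mathbb E\sum_i\xi\xi'\,\mathbf 1_{\beta\le\tau_i}(\Lambda_{\tau_{i+1}}-\Lambda_{\tau_i})=\mathbb E\sum_iM_{\tau_i}M'_{\tau_i}\mathbf 1_{\beta\le\tau_i}(\Lambda_{\tau_{i+1}}-\Lambda_{\tau_i}).$$
As the mesh tends to zero, dominated convergence yields
$$\mathbb E(\xi\xi'\Lambda_\tau)=\mathbb E\int_{(\beta,\tau]}M_{b-}M'_{b-}\,d\Lambda_b .$$
On $(\beta,\tau]$, the integrand and $\theta(b,Z_{b-})\theta'(b,Z'_{b-})$ are both predictable. By Lemma 5.1 they differ at only countably many times. The compensator of $\Lambda$ is continuous, because $\Lambda$ jumps only when the quasi-left-continuous process $D$ does. The two integrands therefore have the same expected integral. ∎

**Proposition 5.3.** *Two evolutions with the same characteristics coincide.*

*Proof.* Use the same $\varphi$ for both evolutions, and write $\varphi_b$ for the measure $\varphi(b,v)\,dv$. By (4.7), $G(Z,Z')+\Lambda$ is a martingale after $\beta$. Multiplying by $\xi\xi'$ and using (5.2) gives, for $\tau<1$,
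$$G(\eta_\tau,\eta'_\tau)=\int_0^\tau G(\varphi_b,\eta_b+\eta'_b)\,db-\int_{b\le\tau}\theta(b,v)\theta'(b,v')\,d\kappa .\tag{5.3}$$
The corresponding identity holds for two independent copies of $Z$, and for two independent copies of $Z'$. By Lemma 5.2, all three identities involve the same measure $\kappa$, which is symmetric in $(v,v')$.

Add the latter two identities and subtract (5.3) twice. The terms containing $\varphi_b$ cancel. With $\zeta=\theta-\theta'$ we obtain
$$G(\eta_\tau-\eta'_\tau,\eta_\tau-\eta'_\tau)=-\int_{b\le\tau}\zeta(b,v)\,\zeta(b,v')\,d\kappa .$$
The integral against (5.1) is nonnegative by Lemma 3.2. The rest of $\kappa$ lies on $\{v=v'\}$, where the integrand is a square. Thus (2.1) gives $\eta_\tau=\eta'_\tau$ on $(0,1)$.

Since $\varphi$ is arbitrary, $K_{b,\tau}(v,\cdot)$ and $K'_{b,\tau}(v,\cdot)$ give the same integral to $G(u,\cdot)$ for almost all $(b,v)$ with $b<\tau$. These integrals are the values of the two copulas at $(u,v)$, minus $uv$. Continuity completes the proof. ∎

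## 6. Existence of an evolution with given characteristics

We construct the evolution as a limit of finite-state chains.

A *martingale system* is a family of monotone martingale kernels $(K_{\sigma,\tau})_{0<\sigma\le\tau\le1}$ that is the transition function of a càdlàg strong Markov process. We allow fixed jumps. We also allow $K_{\sigma,\sigma}$ to be an idempotent other than the identity, in which case the process started at $(\sigma,v)$ has initial law $K_{\sigma,\sigma}(v,\cdot)$. Formulas (4.2) and (4.4) define $\mu$ and $J$ for every martingale system.

**Lemma 6.1.** *Let $K^n$ be martingale systems with $G\mu^n_\tau\to G\mu_\tau$ pointwise for every $\tau$, where $\mu$ satisfies (A1). Then a subsequence converges, locally uniformly in $(\sigma,\tau)$, to the kernels of an evolution. Its first characteristic is $\mu$, and along the subsequence $J^n$ converges vaguely to its second characteristic.*

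*Proof.* For each $u$, the function $\tau\mapsto\tau q(u)-G\mu^n_\tau(u)$ is increasing, by (4.2) and the inequality $D*C\le C$. Its limit is continuous, so the convergence is uniform in $\tau$. Since $\int G(u,v)\,du=q(v)$, formula (4.2) also gives
$$\iint(z-w)^2K^n_{\sigma,\tau}(w,dz)\,\mu^n_\sigma(dw)\le2\int_0^1\big(G\mu^n_\sigma-G\mu^n_\tau+(\tau-\sigma)q\big)\,du .$$

Let $\sigma_n\le\tau_n$ tend to a common limit $\tau>0$. Then the right-hand side tends to zero. For $v+\delta<1$ and $w\in(v,v+\delta/2)$, monotonicity gives
$$K^n_{\sigma_n,\tau_n}(v,[v+\delta,1])\le4\delta^{-2}\int(z-w)^2K^n_{\sigma_n,\tau_n}(w,dz).$$
By (A1), the mass $\mu^n_{\sigma_n}((v,v+\delta/2))$ has a positive lower limit. Hence the left-hand side tends to zero. Downward deviations are treated in the same way. Thus
$$K^n_{\sigma_n,\tau_n}\longrightarrow\text{identity}.\tag{6.1}$$

The product is uniformly continuous on the compact set $\mathcal C^{SI}\times\mathcal C^{SI}$. By (6.1) and the Chapman–Kolmogorov equation, the maps $(\sigma,\tau)\mapsto K^n_{\sigma,\tau}$ are asymptotically equicontinuous on compact sets. The Arzelà–Ascoli argument yields a subsequence converging locally uniformly to the kernels of an evolution. By (4.2), its first characteristic is $\mu$.

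Fix a birth time $b>0$. By Lemma 2.2(2), the finite-dimensional distributions of the processes started at time $b$ from $\lambda$ converge. By (6.1) and the strong Markov property, their increments over intervals of vanishing length following arbitrary stopping times tend to zero in probability. This is the tightness criterion of Aldous (1978), so the processes converge in the Skorokhod topology.

The functional $\omega\mapsto\sum_\tau F_\psi(\tau,\omega_{\tau-},\omega_\tau)$ is continuous in this topology, since $F_\psi$ is continuous and vanishes for small jumps. By the square bound, its expectations converge and are bounded uniformly in $b$ and $n$. Integrating over $b$ gives $\int\psi\,dJ^n\to\int\psi\,dJ$. ∎

**Proposition 6.2.** *Every admissible pair is the pair of characteristics of an evolution.*

*Proof.* Take $a$ finite.

*Step 1: truncation.* Fix an integer $L\ge3$. Put
$$k^-_\tau(x,v)=\mathbf 1_{\{x\ge1/L,\ v\le1-1/L\}}\cdot\begin{cases}k_\tau(x,v)\wedge L,&x<v,\\ L,&x\ge v,\end{cases}$$
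$$k^+_\tau(x,v)=\mathbf 1_{\{x\le1-1/L,\ v\ge1/L\}}\cdot\begin{cases}k_\tau(x,v)\wedge L,&x>v,\\ L,&x\le v.\end{cases}$$
On the whole square, $k^-_\tau$ increases in $x$ and decreases in $v$, and $k^+_\tau$ does the opposite. Set
$$\Gamma^-_\tau(u,v)=\int_0^uk^-_\tau(x,v)\,dx,\qquad\Gamma^+_\tau(u,v)=\int_u^1k^+_\tau(x,v)\,dx,$$
and $\Gamma^L_\tau=\Gamma^-_\tau\mathbf 1_{u<v}+\Gamma^+_\tau\mathbf 1_{u>v}$. Then $\Gamma^L_\tau\le\Gamma_\tau$ and $\Gamma^L_\tau\lambda\le4Lq$.

To make (4.1) strict, put
$$\varepsilon(\tau)=L^{-2}\exp\big(-(4L+1)\,a((0,\tau])\big),\qquad\mu^L_\tau=\mu_\tau+\varepsilon(\tau)\lambda .$$
For every $u$, inequality (4.1) gives the following inequality of measures in $\tau$:
$$d\big(G\mu^L_\tau(u)\big)+\Gamma^L_\tau\mu^L_\tau(u)\,a(d\tau)\le q(u)\,d\tau-\varepsilon(1)\,q(u)\,a(d\tau).\tag{6.2}$$

*Step 2: Bernstein approximation.* Let $x_i=i/n$, let $S_v$ be binomial with parameters $n$ and $v$, and put $w_j(v)=\mathbb P(S_v=j)$. For $1\le i\le n-1$, let $Y_i$ be the $i$-th order statistic of $n-1$ independent uniform variables. Differentiation in $v$ shows that
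$$\sum_jG(x_i,x_j)\,w_j(v)=\mathbb E\,G(Y_i,v).\tag{6.3}$$
We also have
$$\mathbb E\,q(Y_i)=\frac n{n+1}q(x_i),\qquad \mathbb E|Y_i-x_i|\le n^{-1/2},\qquad\mathbb P(S_v\ge i)-\mathbb P(Y_i<v)=x_iw_i(v).$$

We claim that there are numbers $\delta_n\to0$, depending only on $L$, such that for all $\tau,v,i$,
$$\Gamma^-_\tau(x_i,v)\,\mathbb P(S_v\ge i)\le\mathbb E\big(\Gamma^-_\tau(Y_i,v);\,Y_i<v\big)+\delta_nq(x_i).\tag{6.4}$$
There are three cases.

- If $x_i\le1/L$ or $v>1-1/L$, the left-hand side is zero.
- If $v\le1-1/L$ and $x_i>1-1/(2L)$, Hoeffding's inequality bounds it by $Le^{-n/(2L^2)}$, while $q(x_i)\ge1/(4n)$.
- Otherwise $q(x_i)$ is bounded below and $w_i(v)=O(n^{-1/2})$ uniformly. The claim follows because $\Gamma^-_\tau(\cdot,v)$ is bounded by $L$ and $L$-Lipschitz.

The mirror image of (6.4) holds for $\Gamma^+_\tau$.

For $1\le i,j\le n-1$ define
$$p_j(\tau)=\int w_j\,d\mu^L_\tau,\qquad \pi_{j,\tau}=\frac{w_j\,\mu^L_\tau}{p_j(\tau)},$$
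$$\gamma_{ij}(\tau)=\int\big(\Gamma^-_\tau(x_i,v)\mathbf 1_{i\le j}+\Gamma^+_\tau(x_i,v)\mathbf 1_{i\ge j}\big)\,\pi_{j,\tau}(dv).$$
The functions $p_j$ are continuous and bounded away from zero. The probability measures $\pi_{j,\tau}$ increase stochastically with $j$, because $w_{j+1}/w_j$ is increasing. Since $\mu^L_\tau$ has mass at most $2$, inequality (6.4) and its mirror image give
$$\sum_j\gamma_{ij}p_j\le\mathbb E\,\Gamma^L_\tau\mu^L_\tau(Y_i)+4\delta_nq(x_i).$$
Integrate (6.2) against the law of $Y_i$ and use (6.3). Once $4\delta_n\le\varepsilon(1)/2$, we find that
$$\ell_i(d\tau):=q(x_i)\,d\tau-d\Big(\sum_jG(x_i,x_j)p_j(\tau)\Big)-\sum_j\gamma_{ij}(\tau)p_j(\tau)\,a(d\tau)\tag{6.5}$$
is a finite, atomless, positive measure.

*Step 3: a chain on the grid.* Put
$$g_{ij}(d\tau)=\gamma_{ij}(\tau)\,a(d\tau)+\mathbf 1_{i=j}\,\frac{\ell_i(d\tau)}{p_i(\tau)},$$
and $g_{ij}=0$ if an index lies outside $\{1,\dots,n-1\}$. Define the intensity from $x_j$ to $x_i$ by
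$$A_{ji}=n\,(g_{i-1,j}-2g_{ij}+g_{i+1,j}),\qquad0\le i,j\le n .$$
Summation by parts gives
$$\sum_iA_{ji}=0,\qquad\sum_iA_{ji}\,x_i=0,\qquad\sum_lA_{jl}\,G(x_i,x_l)=-g_{ij}.\tag{6.6}$$

For $i<j<n$, the intensity of jumps from $x_j$ into $[0,x_i]$ is $n(g_{i+1,j}-g_{ij})$. If $i<j-1$, this equals
$$\Big(n\int_{x_i}^{x_{i+1}}\!\!\int k^-_\tau(x,v)\,\pi_{j,\tau}(dv)\,dx\Big)\,a(d\tau),\tag{6.7}$$
and if $i=j-1$ it is at least (6.7). It therefore increases with $i$ and decreases with $j$. The analogous statement holds for upward jumps. Thus the off-diagonal intensities are positive measures, and they satisfy the monotonicity criterion of Keilson and Kester (1977).

Explicitly, for every sufficiently short time interval $I$, the matrix $\mathrm{Id}+A(I)$ is stochastic and monotone, and it preserves means. All intensities have bounded densities with respect to one finite atomless measure. They therefore define a finite-state Markov chain, whose transition matrices are limits of products of these matrices and have the same properties.

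We extend the chain to starting points in $[0,1]$ by first moving to one of the two adjacent grid points, preserving the mean. This initial kernel is dual to the ordinal sum of $\Pi$ over the grid cells. We obtain a martingale system.

Let mass be born at unit rate with law $\lambda$. By (6.6), the forward equations for the masses $m_j$ at the interior grid points are
$$d\Big(\sum_jG(x_i,x_j)m_j\Big)=q(x_i)\,d\tau-\sum_jm_j\,g_{ij}(d\tau).$$
The matrix $(G(x_i,x_j))$ is invertible by (2.1), so the initial value determines the solution. By (6.5), $p$ is a solution. Hence $p$ describes the born mass together with an additional initial mass $p(0)$, whose total is at most $L^{-2}$.

*Step 4: passage to the limit.* The additional mass changes $G\mu_\tau$ by $O(L^{-2})$. By the square bound, it changes each integral $\int\psi\,dJ$ by $O(L^{-2})$ as well, uniformly in $n$.

With the additional mass included, (6.7) shows that for large $n$ the integral of $\psi$ is
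$$\int a(d\tau)\int\mu^L_\tau(dv)\sum_jw_j(v)\int_0^1\psi(\tau,x,x_j)\big(\bar k^-_\tau(x,v)\mathbf 1_{x<x_j}+\bar k^+_\tau(x,v)\mathbf 1_{x>x_j}\big)\,dx .$$
Here a bar denotes the average over the grid cell containing $x$. The functions $k^\pm$ are bounded, and $\psi$ is uniformly continuous and vanishes near the diagonal. As $n\to\infty$, the expression therefore tends to
$$\iiint\psi(\tau,x,v)\big(k^-_\tau\mathbf 1_{x<v}+k^+_\tau\mathbf 1_{x>v}\big)(x,v)\,dx\,\mu^L_\tau(dv)\,a(d\tau).$$
As $L\to\infty$, this tends to $\int\psi\,dJ$ for the prescribed measure $J$. Indeed, the truncated rates increase to $k_\tau$, and $L\varepsilon(\tau)\le1/L$.

Choose $n=n(L)\to\infty$ so that these integrals converge for a countable determining family of functions $\psi$. By (6.3), the resulting martingale systems satisfy the hypothesis of Lemma 6.1 with the prescribed $\mu$. The limiting evolution has the prescribed characteristics. ∎

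This completes the proof of Theorem 3.4.

## 7. Limits of Markov products and homogeneous evolutions

Let $(D_{n,j})_{n,j\ge1}$ be an array in $\mathcal C^{SI}$. Let $C^n_{s,t}$ be the Markov product, in increasing order of $j$, of the $D_{n,j}$ with $s\le j/n<t$. The empty product is $C^+$. Define $\rho^n_s$ from these copulas as in (1.2), and put
$$J^n(ds,dx,dv)=\sum_{j\ge1}\delta_{j/n}(ds)\,k_{D_{n,j}}(x,v)\,dx\,\rho^n_{(j/n)+}(dv),$$
where the subscript $+$ denotes the right limit.

**Theorem 7.1.** *Let $(C^n_{s,t})$ be either the products of such an array or a sequence of evolutions. Let $(C_{s,t})$ be an evolution with characteristics $(\rho,J)$. Then the following are equivalent.*

1. *$C^n_{s,t}\to C_{s,t}$ for all $s\le t$.*
2. *$\rho^n_s\to\rho_s$ vaguely for every $s$, and $J^n\to J$ vaguely on $\Omega$.*

*In this case the convergence in (1) is locally uniform in $(s,t)$.*

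*Proof.* In both settings the dual kernels form martingale systems, for which (4.2) and (4.4) give $\rho^n$ and $J^n$.

Assume (1). Dominated convergence in (4.2) gives $\rho^n_s\to\rho_s$. Lemma 6.1 applies to every subsequence, and the evolution it produces must be $(C_{s,t})$. Hence $J^n\to J$.

Assume (2). By Lemma 6.1, every subsequence has a further subsequence converging locally uniformly to an evolution with characteristics $(\rho,J)$. By Proposition 5.3, this evolution is $(C_{s,t})$. ∎

We finally consider *continuous semigroups* $(C_t)_{t\ge0}$ in $\mathcal C^{SI}$ with $C_0=C^+$. These are the evolutions of the form $C_{s,t}=C_{t-s}$.

**Corollary 7.2.** *Continuous semigroups in $\mathcal C^{SI}$ with $C_0=C^+$ correspond bijectively to pairs $(\rho,k)$, where $\rho$ is a finite measure of full support on $(0,1)$, $k$ is a jump function, and*
$$\int\big(\min(u,v)-uv+\Gamma(u,v)\big)\,\rho(dv)\le\frac{u(1-u)}2\qquad(0<u<1).\tag{7.1}$$
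*Jump functions that agree $\lambda\otimes\rho$-almost everywhere are identified.*

*Proof.* The shifted evolution $(C_{s+b,t+b})$ has as characteristics $e^b$ times the shifted characteristics. This follows from (1.2) and from (4.3), which allows arbitrary partitions in (3.1). By Theorem 3.4, an evolution is homogeneous exactly when $e^s\rho_s$ is constant and $e^sJ$ is invariant under time shifts.

By (A2) and uniqueness of disintegration, this means that
$$\rho_s=e^{-s}\rho,\qquad J=e^{-s}ds\;k(x,v)\,dx\,\rho(dv)$$
for a single jump function $k$. Condition (A3) then reduces to (7.1). The mass bound in (A1) follows by comparing the slopes of $G\rho\le q$ at $0$ and $1$. ∎

The next result is the counterpart of Lévy's integrability condition.

**Corollary 7.3.** *A jump function $k$ belongs to a pair as in Corollary 7.2 if and only if every open subinterval of $(0,1)$ carries a nonzero finite measure $\eta$ with $\Gamma(\eta,\eta)<\infty$.*

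*Proof.* For necessity, restrict $\rho$ to the interval.

For sufficiency, let $\hat\Gamma$ be $\Gamma$ with its diagonal values doubled. Then $\hat\Gamma(\cdot,v)$ is convex on $[0,v]$ and on $[v,1]$, and it vanishes at $0$ and $1$. Given $\eta$, restrict it to a compact set $F\subset(0,1)$ of positive measure on which $\hat\Gamma\eta$ is bounded. After multiplying $\eta$ by a small constant, we have $(G+\hat\Gamma)\eta\le q$ on $F\cup\{0,1\}$.

On the closure of each complementary interval, the left-hand side is convex and $q$ is concave. The inequality therefore holds everywhere. Construct such measures $\eta_1,\eta_2,\dots$ for all intervals with rational endpoints. Then $\rho=\sum_j2^{-j}\eta_j$ has full support and satisfies (7.1). ∎

**Remark 7.4.** For a semigroup as in Corollary 7.2, $C_t$ decreases to an ordinal sum of $\Pi$ as $t\to\infty$ (Siburg and Strothmann, 2021, Theorem 4.2 and Proposition 5.8). Its intervals can be read off from $\rho$. Indeed,
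$$q(u)-G\rho(u)=\int_0^\infty e^{-t}\int_0^1(C^+-C_t)(u,v)\,dv\,dt$$
vanishes exactly when $C_t(u,u)=u$ for all $t$. The intervals are thus the components of $\{G\rho<q\}$.

## References

Aldous, D. (1978). Stopping times and tightness. *Ann. Probab.* 6, 335–340.

Bentata, A., Cont, R. (2015). Forward equations for option prices in semimartingale models. *Finance Stoch.* 19, 617–651.

Boubel, C., Juillet, N. (2022). The Markov-quantile process attached to a family of marginals. *J. Éc. polytech. Math.* 9, 1–62.

Chung, K.L., Walsh, J.B. (1969). To reverse a Markov process. *Acta Math.* 123, 225–251.

Dal Maso, G., Garroni, A. (1994). New results on the asymptotic behavior of Dirichlet problems in perforated domains. *Math. Models Methods Appl. Sci.* 4, 373–407.

Darsow, W.F., Nguyen, B., Olsen, E.T. (1992). Copulas and Markov processes. *Illinois J. Math.* 36, 600–642.

Dupire, B. (1994). Pricing with a smile. *Risk* 7, 18–20.

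Feller, W. (1957). Generalized second order differential operators and their lateral conditions. *Illinois J. Math.* 1, 459–504.

Hirsch, F., Profeta, C., Roynette, B., Yor, M. (2011). *Peacocks and Associated Martingales, with Explicit Constructions.* Springer.

Jacod, J., Shiryaev, A.N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

Kamihigashi, T., Stachurski, J. (2026). Stationary distributions in monotone Markov models: theory and applications. arXiv:2604.03979.

Keilson, J., Kester, A. (1977). Monotone matrices and monotone Markov processes. *Stochastic Process. Appl.* 5, 231–241.

Kellerer, H.G. (1972). Markov-Komposition und eine Anwendung auf Martingale. *Math. Ann.* 198, 99–122.

Kolokoltsov, V.N. (2011). Stochastic monotonicity and duality for one-dimensional Markov processes. *Math. Notes* 89, 652–660. arXiv:1002.4773.

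Kraaij, R.C., Schauer, M. (2018). A generator approach to stochastic monotonicity and propagation of order. arXiv:1804.10222.

Lagerås, A.N. (2010). Copulas for Markovian dependence. *Bernoulli* 16, 331–342.

Lowther, G. (2008a). A generalized backward equation for one dimensional processes. arXiv:0803.3303.

Lowther, G. (2008b). Fitting martingales to given marginals. arXiv:0808.2319.

Protter, P.E. (2005). *Stochastic Integration and Differential Equations*, 2nd ed. Springer.

Siburg, K.F., Strothmann, C. (2021). Stochastic monotonicity and the Markov product for copulas. *J. Math. Anal. Appl.* 503, 125348.

Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* 4, 914–924.

Wang, J.-M. (2013). Stochastic comparison for Lévy-type processes. *J. Theoret. Probab.* 26, 997–1019.
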